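# Fair Online Allocation without Condition Numbers: The Analytic Center at a Typical Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online resource allocation with $m$ resources and $n$ customer types whose arrival probabilities are unknown. Chen, Li and Ye measure unfairness by the cumulative squared distance between an algorithm's acceptance probabilities and the analytic center of the optimal face of the fluid linear program. Their $O(mn^9\log T)$ bound hides a condition number, the smallest arrival probability and a stability radius, none of which is controlled by $m$ and $n$. We ask at how many capacities a single customer population can be hard to treat fairly, and show that the answer is few. For every population and all but an $\eta$-fraction of capacity vectors, one parameter-free algorithm has cumulative unfairness $O((n/\eta)^2\log T)$ and regret $O(\eta^{-2}\log(2n/\eta))$, with constants depending on $m$ alone. For long horizons, the unfairness bound is optimal jointly in $n$, $\eta$ and $T$, and the regret bound is optimal in $n$. The main tool is a sensitivity theorem for linear programs: at most right-hand sides, the analytic center has $\ell_1$ Lipschitz constant $O(n)$, however ill-conditioned the constraint matrix is.

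## 1 Introduction

A linear program (LP) for resource allocation often has many optimal solutions, and the choice among them decides who is served. Chen et al. (2021) propose the analytic center of the optimal face as the fair choice. They call an online algorithm fair if its acceptance probabilities stay near that point throughout the horizon. Their analysis uses the Lipschitz continuity of the center in the right-hand side. The Lipschitz constant is a condition number $\chi$ of the constraint matrix, and it can be arbitrarily large even with one resource.

This dependence reflects a real obstacle. Consider a hospital with $b$ operating hours per period. Emergency cases have priority, take one hour, and arrive with unknown probability $\xi$. Minor procedures take $\sigma$ hours and arrive with probability $1/2$. The fair acceptance probability of a minor procedure is $2(b-\xi)/\sigma$, truncated to $[0,1]$.

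- If $b\in[\xi,\xi+\sigma/2]$, errors in estimating $\xi$ are amplified by $2/\sigma$. For $\sigma\approx T^{-1/2}$, the fair probability cannot be learned in $T$ periods.
- This window of capacities has width only $\sigma/2$. Making the problem harder also makes the hard capacities rarer.

With several resources, it is not clear that the second observation survives. The LP can have on the order of $n^m$ optimal bases as the capacity varies, all of them nearly singular, and the center depends nonlinearly on the data. This leads to our question: *can a badly conditioned population make fairness unattainable at most capacities?*

### 1.1 Overview of Contributions

We show that it cannot, and we determine how hard a population can be. The population is arbitrary, and no rewards, consumption vectors or probabilities are perturbed. In particular, the exact ties that make the analytic center relevant are preserved. We only discard a set of capacity vectors of volume $\eta$. For fixed $m$, our results are as follows.

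- **Sensitivity.** At every remaining capacity, a perturbation of any size $\delta$ moves the analytic center by $O(n\delta/\eta)$ in $\ell_1$.
- **Algorithm.** A re-solving algorithm has unfairness $O((n/\eta)^2\log T)$ and regret $O(\eta^{-2}\log(2n/\eta))$ at these capacities, for all $T$ simultaneously.
- **Optimality.** For every algorithm, some population forces unfairness $\Omega((n/\eta)^2\log(\eta^2T/n^2))$ on a set of capacities of volume greater than $\eta$. No other choice of fair optimal solution avoids this bound.

### 1.2 Related Work

**Literature on fair online allocation.** The closest work is Chen et al. (2021), from which we take the model, the fair solution and both performance measures. They remark that their factor $n^9$ should be improvable. We find that the right power is $n^2$ at typical capacities, with no further dependence on $n$ hidden in the constants. Other fairness criteria include envy (Sinclair et al., 2023) and Lipschitz fairness within batches (En et al., 2026).

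**Literature on LP-based revenue management.** Jasin and Kumar (2012) prove bounded regret for re-solving under nondegeneracy, and our analysis of the remaining capacity follows their martingale approach. Bounded regret against the hindsight optimum is attainable without nondegeneracy (Bumpensanti and Wang, 2020; Vera and Banerjee, 2021), even with unknown probabilities (Li et al., 2024; Li and Zhang, 2026). The constants in these results depend on the population. Polylogarithmic regret for non-discrete populations is known under regularity conditions on the distribution (Jiang et al., 2022; Chen and Wang, 2025). None of these works bounds unfairness.

| | Unfairness | Regret | Constants depend on | Capacities covered |
|---|---|---|---|---|
| Chen et al. (2021) | $O(n^9\log T)$ | $O(n)$, fluid | $m$, $\chi$, $\min_jp_j$, stability radius | dual nondegenerate |
| Li and Zhang (2026) | not studied | $O(1)$, hindsight | consumption matrix, rewards, $\min_jp_j$ | all |
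| This paper | $O(n^2\log T)$ | $O(\log n)$, fluid | $m$, $\eta$ | all but volume $\eta$ |

*Table 1: Guarantees with unknown arrival probabilities $p_j$.*

**Literature on LP sensitivity.** Worst-case Lipschitz bounds are given by Mangasarian and Shiau (1987) and Camacho et al. (2023) for optimal sets, and by Holder et al. (2001) for the analytic center. Probabilistic bounds on condition numbers randomize the matrix (Todd et al., 2001; Dunagan et al., 2011), which destroys ties. Bach et al. (2025) keep the matrix fixed and perturb the right-hand side, but study pivot counts. Our argument imports the packing lemma for hyperplane arrangements of Chazelle and Welzl (1989) and Welzl (1992); see also Haussler (1995).

Section 2 gives the model and the algorithm, and Section 3 states the results. Section 4 develops the analysis, with the remaining proofs in the appendix.

## 2 Model, Performance Metric, and Algorithm

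### 2.1 Problem Formulation

In each period $t=1,\dots,T$, an order arrives with reward $r_t$ and resource request $a_t$. The algorithm irrevocably accepts it ($x_t=1$) or rejects it ($x_t=0$), and may never exceed its inventory.

**Assumption 1.**

(a) The orders are i.i.d., and $(r_t,a_t)=(\mu_j,c_j)$ with probability $p_j>0$, for $j\in[n]$. The types $(\mu_j,c_j)$ are known and $p$ is unknown.

(b) $\mu_j\in[0,1]$ and $c_j\in[0,1]^m$.

(c) The initial inventory is $Tb$, where $b\in(0,1]^m$.

We call $(\mu_j,c_j,p_j)_{j\in[n]}$ the *population* and $b$ the *capacity*. The unit cube is the natural range for $b$, since a resource with $b_i>1$ cannot run out.

Throughout, $\|\cdot\|$ is the maximum norm and $Q(b,\delta)=\{b':\|b'-b\|\le\delta\}$. We write $Q_+(b,\delta)$ for the strictly positive vectors in this cube. The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $m$.

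### 2.2 Performance Measure

For any $b>0$, the deterministic LP and its dual are
$$
\begin{aligned}
V(b)&=\max\Big\{\sum_jp_j\mu_jy_j:\ \sum_jp_jc_jy_j+s=b,\ y\in[0,1]^n,\ s\ge0\Big\}\\
&=\min_{\lambda\ge0}\Big\{b^\top\lambda+\sum_jp_j(\mu_j-c_j^\top\lambda)_+\Big\}.
\end{aligned}\tag{1}
$$
Let $w,q\in\mathbb R^n$ be positive. Replace $p$ by $w$ in the primal LP, and over its optimal face maximize
$$
\sum_j\frac{w_j}{q_j}\big(\log y_j+\log(1-y_j)\big)+\sum_i\log s_i, \tag{2}
$$
omitting logarithms whose argument vanishes on the whole face. We call the maximizer the *$(w,q)$-center at $b$*. The $(p,p)$-center is the usual analytic center, denoted by $(y(b),s(b))$.

Let $y_{j,t}$ be the probability, given the past, that the algorithm accepts an order of type $j$ in period $t$. Forced rejections count as $y_{j,t}=0$. Cumulative unfairness and regret are
$$
\mathrm{UF}_T=\mathbb E\sum_{t=1}^T\|y_t-y(b)\|_2^2,\qquad
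\mathrm{Reg}_T=TV(b)-\mathbb E\sum_{t=1}^Tr_tx_t .
$$

### 2.3 An LP-based Adaptive Algorithm

Given $k\ge0$ observations, of which $N_j$ have type $j$, the *smoothed frequency* of type $j$ is $(N_j+1/n)/(k+1)$.

> **Algorithm 1.** Set $B_1=Tb$. For $t=1,\dots,T$:
>
> 1. Set $b_t=B_t/(T-t+1)$. If some coordinate of $B_t$ is below $1$, reject this and all later orders.
> 2. Let $\hat p_t$ and $q_t$ be the smoothed frequencies in the odd and the even periods before $t$, respectively.
> 3. Compute the $(\hat p_t,q_t)$-center $(y_t,s_t)$ at $b_t$.
> 4. Observe the type $j$ and accept with probability $y_{j,t}$.
> 5. Set $B_{t+1}=B_t-a_tx_t-s_t$.

The true inventory is at least $B_t$, so the algorithm is feasible. It differs from the algorithm of Chen et al. (2021) in three ways.

- It writes off the planned slack $s_t$, much as surplus agents are discarded in dynamic matching (Kerimov et al., 2024). Thus it never needs to detect which resources bind.
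- It smooths the frequencies. Otherwise an unseen type would get acceptance probability $1/2$ regardless of its reward.
- It splits the sample, so that the barrier does not bias the estimate of resource consumption.

## 3 Results and Analysis

### 3.1 Main Results

**Theorem 1.** *For each $m$ there is a constant $C_m$ with the following property. For every population and every $\eta\in(0,1)$, there is a set $E\subset(0,1]^m$ of volume at most $\eta$ such that, for all $b\in(0,1]^m\setminus E$ and all $T\ge t\ge1$, Algorithm 1 satisfies*
$$
\mathbb E\|y_t-y(b)\|_2^2\le C_m\frac{n^2}{\eta^2}\Big(\frac1t+\frac1{T-t+1}\Big).
$$
*Moreover,*
$$
\mathrm{UF}_T\le 2C_m\frac{n^2}{\eta^2}(1+\log T),\qquad
\mathrm{Reg}_T\le\frac{C_m}{\eta^2}\log\Big(2\min\Big\{T,\frac n\eta\Big\}\Big).
$$

The algorithm does not use $\eta$. If $b$ is drawn from a density on $(0,1]^m$ bounded by $\phi$, after the population is fixed, the bounds hold with probability at least $1-\phi\eta$.

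**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for all $m\ge1$ and $n\ge3$.*

*(a) Let $0<\eta\le1/100$ and $T\ge(n/\eta)^2$. For every algorithm there is a population with $n$ types such that*
$$
\mathrm{UF}_T\ge c\,\frac{n^2}{\eta^2}\log\frac{\eta^2T}{n^2}
$$
*on a set of capacities of volume at least $2\eta$. For this population, the primal LP in (1) has a unique optimal solution.*

*(b) There is a population with $n$ types for which every algorithm has $\mathrm{Reg}_T\ge c\log n-C$ whenever $T\ge n$ and the first coordinate of $b$ lies in $[1/4,3/4]$.*

For fixed $m$ and $T\ge(n/\eta)^3$, the optimal unfairness guarantee outside a set of volume $\eta$ is therefore $\Theta((n/\eta)^2\log T)$. Since the optimal solution in (a) is unique, no other rule for selecting an optimal solution admits a better guarantee.

The exceptional set is also necessary. For large $T$, taking $\eta=2n/\sqrt T$ in (a) gives unfairness $\Omega(T)$ at the worst capacity, and $\Omega(n\sqrt T)$ on average over capacities.

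Our proof gives $C_m=(2m)^{O(m)}$, so the result is aimed at problems with few resources and many types. We do not determine the best dependence on $m$, or the best dependence of the regret on $\eta$.

### 3.2 Stability of the Analytic Center

Let $\lambda(b)$ be the dual solution at the end of the central path (see Section 4.1). The *status* of type $j$ at $b$ is *rejected*, *partial* or *accepted* according as $y_j(b)=0$, $0<y_j(b)<1$ or $y_j(b)=1$. The status of resource $i$ records whether $\lambda_i(b)>0$. Put
$$
A_m=(m-1)!\,(2m+1)^{m-1},\qquad K=\frac{3\cdot20^mA_m(3n+m)}{\eta},\qquad \delta_0=\frac{\eta}{6m}.
$$
Note that $n/\delta_0\le K\lesssim n/\eta$.

**Theorem 3.** *For every population and $\eta\in(0,1)$, all $b\in(0,1]^m$ outside a set $E$ of volume at most $\eta$ satisfy $\min_ib_i\ge2\delta_0$ and the following.*

*(a) $\|y(b')-y(b)\|_1\le K\|b'-b\|$ for every $b'>0$.*

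*(b) For every $\delta>0$, at most $K\delta$ types and resources have a nonconstant status on $Q_+(b,\delta)$.*

*(c) For $b'\in Q(b,\delta_0)$, we have $\|\lambda(b')\|_1\le1/\delta_0$ and $\|\lambda(b')-\lambda(b)\|_1\lesssim\eta^{-2}\|b'-b\|$.*

Part (c) is a familiar kind of estimate for gradients of concave functions. The new content is in (a) and (b), which are linear in $n$ even though the number of bases can be of order $n^m$.

Only $b$ has to be typical, while $b'$ is arbitrary. This matters online, because the capacities visited by an algorithm depend on $b$ and need not be typical themselves.

## 4 Technical Analysis

The analysis rests on two observations. First, in dual coordinates, every level set of an acceptance probability is a hyperplane. A packing argument then shows that its image in capacity space has bounded $(m-1)$-dimensional size, whatever the population. Second, an error in estimating $p$ can largely be converted into a perturbation of $b$. The part that cannot be converted comes from the barrier and is treated in Section 4.5.

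### 4.1 Setup

The inverse of the map $y\mapsto\frac1{1-y}-\frac1y$ is
$$
\psi(u)=\frac12+\frac{u}{2(2+\sqrt{4+u^2})},\qquad \psi(-\infty)=0,\quad\psi(+\infty)=1 .
$$
For $b>0$ and $\varepsilon>0$, the central path point maximizes $\varepsilon^{-1}\sum_jp_j\mu_jy_j+\sum_j\log(y_j(1-y_j))+\sum_i\log s_i$ over the primal feasible set. Its Lagrange multiplier $\theta^\varepsilon(b)>0$ is continuous in $b$, and
$$
y_j^\varepsilon=\psi\big(p_j(\mu_j/\varepsilon-c_j^\top\theta^\varepsilon)\big),\qquad
s_i^\varepsilon=1/\theta_i^\varepsilon,\qquad \lambda^\varepsilon:=\varepsilon\theta^\varepsilon. \tag{3}
$$
As $\varepsilon\downarrow0$, these converge to the analytic center $(y(b),s(b))$ and a strictly complementary dual solution $\lambda(b)$ (Ye, 1997, Chapter 2). Thus type $j$ is rejected, partial or accepted according as $\mu_j-c_j^\top\lambda(b)$ is negative, zero or positive, and $s_i(b)=0$ exactly when $\lambda_i(b)>0$. By (1), $\lambda(b)$ is a supergradient of the concave function $V$ at $b$.

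We also need a direct description of centers. A *price pair* is a pair $(\lambda,\theta)\in\mathbb R^m_+\times\mathbb R^m$ with $\theta_i>0$ whenever $\lambda_i=0$. Its *scores* and *slacks* are
$$
v_j=\begin{cases}+\infty,&\mu_j>c_j^\top\lambda,\\-c_j^\top\theta,&\mu_j=c_j^\top\lambda,\\-\infty,&\mu_j<c_j^\top\lambda,\end{cases}
\qquad
s_i=\begin{cases}0,&\lambda_i>0,\\1/\theta_i,&\lambda_i=0.\end{cases}
$$

**Lemma 1.** *A point $(y,s)$ with $\sum_jw_jc_jy_j+s=b>0$ is the $(w,q)$-center at $b$ if and only if some price pair has slacks $s$ and scores satisfying $y_j=\psi(q_jv_j)$ for all $j$. In that case $\lambda$ is dual optimal.*

### 4.2 Packing the Level Sets

The following is the packing lemma of Chazelle and Welzl, stated for unequal radii. We reproduce its vertex-counting proof in A2.

**Lemma 2.** *Let $H$ be a random open halfspace of $\mathbb R^d$, where $\emptyset$ and $\mathbb R^d$ are allowed. Let $\theta_1,\dots,\theta_L\in\mathbb R^d$ and $r_1,\dots,r_L\in(0,1]$. Suppose that for $l\ne l'$, the probability that $H$ contains exactly one of $\theta_l,\theta_{l'}$ exceeds $r_l+r_{l'}$. Then $\sum_lr_l^d\le d!$.*

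By (3), the probability that a suitable random halfspace separates two multipliers controls the distance between their capacities. Applying Lemma 2 inside one hyperplane gives the key estimate.

**Lemma 3.** *Let $f$ be one of the functions $y_j(\cdot)$ or $\lambda_i(\cdot)$, and let $z\in\mathbb R$. Let $Q(b^l,2\delta_l)$ be finitely many disjoint cubes, with $b^l\in(0,1]^m$ and $\delta_l\in(0,1]$. If $f$ takes values both below and above $z$ on every $Q_+(b^l,\delta_l)$, then $\sum_l\delta_l^{m-1}\le A_m$.*

Averaging over levels and using a covering argument handles all scales at once.

**Proposition 1.** *Let $\mathcal F$ be a finite list of functions $g\circ f$, where $f$ is some $y_j$ or $\lambda_i$ and $g:\mathbb R\to[0,1]$ is nondecreasing. For $\eta\in(0,1)$, all $b\in(0,1]^m$ outside a set of volume at most $\eta$ satisfy*
$$
\sum_{F\in\mathcal F}\ \sup_{b'\in Q_+(b,\delta)}|F(b')-F(b)|\le\frac{20^mA_m|\mathcal F|}{\eta}\,\delta\qquad\text{for all }\delta>0 .
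$$

Theorem 3 follows from two choices of $\mathcal F$ (see A4). For the rest of this section, we fix $b$ outside its exceptional set $E$ and prove Theorem 1.

### 4.3 Estimation Errors as Capacity Perturbations

Let $\tau$ be the period in which Step 1 stops the algorithm, with $\tau=T+1$ if it never does. For $t<\tau$, Lemma 1 gives a price pair with scores $v_{j,t}$ such that $y_{j,t}=\psi(q_{j,t}v_{j,t})$. Compare the three vectors
$$
b_t=\sum_j\hat p_{j,t}c_jy_{j,t}+s_t,\qquad
b_t'=\sum_jp_jc_jy_{j,t}+s_t,\qquad
b_t''=\sum_jp_jc_j\psi(p_jv_{j,t})+s_t .
$$
The three sums have the same zero terms, so $b_t>0$ implies $b_t',b_t''>0$. By Lemma 1, the same price pair describes the $(p,q_t)$-center at $b_t'$ and the analytic center at $b_t''$. Hence
$$
\sum_jp_j\mu_jy_{j,t}=V(b_t'),\qquad y_j(b_t'')=\psi(p_jv_{j,t}). \tag{4}
$$
Define $h_{j,t}=(q_{j,t}-p_j)^2/\max\{p_j,q_{j,t}\}$.

**Lemma 4.** *We have $\mathbb Eh_{j,t}\le8/t$. There are random variables $D_t\ge0$ with $\mathbb ED_t^4\lesssim t^{-2}$ such that, on $\{t<\tau\}$,*
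$$
\|b_t'-b_t\|\le D_t,\qquad\|b_t''-b_t\|\le D_t+8\sum_jh_{j,t}.
$$
*On the same event, $(y_{j,t}-y_j(b_t''))^2$ is zero if $v_{j,t}$ is infinite, and is at most $|v_{j,t}|h_{j,t}$ otherwise.*

Write $\ell_t=T-t+1$ and $\rho_t=1/t+1/\ell_t$.

**Lemma 5.** *For $t\le T$,*
$$
\mathbb E\|b_{t\wedge\tau}-b\|^4\lesssim\ell_t^{-2},\qquad
\mathbb P(\tau\le t)\lesssim\min\{1,\eta^{-4}\ell_t^{-2}\}.
$$
*Furthermore, $\mathbb E(T+1-\tau)\lesssim\eta^{-2}$ and $\mathbb E\|B_\tau-(T+1-\tau)b\|\lesssim\eta^{-1}$.*

In particular, $X_t:=\|b_{t\wedge\tau}-b\|+D_t$ satisfies $\mathbb EX_t^4\lesssim\rho_t^2$.

### 4.4 Bound for Regret

Define $G(b')=V(b)+\lambda(b)^\top(b'-b)-V(b')\ge0$. We bound it in three ranges.

- If $\|b'-b\|<1/K$, Theorem 3(b) shows that no status changes. Then $\lambda(b)$ is complementary to the center at $b'$, so $G(b')=0$.
- If $\|b'-b\|\le\delta_0$, concavity and Theorem 3(c) give $G(b')\le(\lambda(b)-\lambda(b'))^\top(b'-b)\lesssim\eta^{-2}\|b'-b\|^2$.
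- Otherwise, $G(b')\le1+\|b'-b\|/\delta_0\le2\|b'-b\|^2/\delta_0^2$.

On $\{t<\tau\}$ we have $\|b_t'-b\|\le X_t$, and therefore $G(b_t')\lesssim\eta^{-2}\min\{X_t^2,K^2X_t^4\}$.

On this event, the conditional mean of $a_tx_t+s_t$ is $b_t'$. Hence $\mathbb E\sum_{t<\tau}b_t'=Tb-\mathbb EB_\tau$, and (4) yields
$$
\mathrm{Reg}_T=\mathbb E\sum_{t<\tau}G(b_t')+\lambda(b)^\top\mathbb E\big[B_\tau-(T+1-\tau)b\big]+V(b)\,\mathbb E(T+1-\tau).
$$
The last two terms are $\lesssim\eta^{-2}$ by Lemma 5 and $\|\lambda(b)\|_1\le1/\delta_0$. The first is
$$
\lesssim\eta^{-2}\sum_{t=1}^T\min\{\rho_t,K^2\rho_t^2\}\lesssim\eta^{-2}\log(2\min\{T,K\}).
$$
This proves the regret bound in Theorem 1.

### 4.5 Bound for Cumulative Unfairness

Theorem 3(a) controls $y(b_t'')-y(b)$. The remaining error $y_t-y(b_t'')$ is more delicate. It comes from using $q_{j,t}$ in place of $p_j$ inside $\psi$, and the probability of a rare type cannot be estimated to small relative error. By Lemma 4, it suffices to bound the finite scores.

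Let $d_j$ be the supremum of those $\delta\in[0,\delta_0]$ for which type $j$ has constant status on $Q(b,\delta)$. Let $J$ be the set of types that are partial at $b$.

**Lemma 6.**

*(a) For all $\delta\ge0$, $\#\{j:d_j\le\delta\}\le K\delta$.*

*(b) $\sum_{j\in J}1/d_j\le(m+1)K$.*

*(c) If $j\in J$ and $\|b'-b\|<d_j/2$, then every price pair describing the analytic center at $b'$ has $|v_j|\le2(n+m)/d_j$.*

Fix $t<\tau$. Put $\Delta=\|b_t''-b\|$ and $\Phi(x)=\min\{x,x^2\}$. Since all acceptance probabilities lie in $[0,1]$, Theorem 3(a) gives
$$
\|y(b_t'')-y(b)\|_2^2\le\Phi(K\Delta).
$$
The number of types with $d_j\le2\Delta$ is an integer not exceeding $2K\Delta$, so it is at most $\Phi(2K\Delta)$. Every other type has the same status at $b_t''$ as at $b$. Its score is infinite if $j\notin J$, and is bounded by Lemma 6(c) if $j\in J$. Lemma 4 now gives
$$
\|y_t-y(b_t'')\|_2^2\le\Phi(2K\Delta)+2(n+m)\sum_{j\in J}\frac{h_{j,t}}{d_j}.
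$$
We have $\Delta\le X_t+8\sum_jh_{j,t}$, and $\Phi(x+x')\le4x^2+2x'$ for $x,x'\ge0$. Taking expectations and using Lemma 6(b),
$$
\mathbb E\big[\|y_t-y(b)\|_2^2\,\mathbf 1\{t<\tau\}\big]\lesssim K^2\rho_t+\frac{nK}{t}\lesssim K^2\rho_t .
$$
The event $\{\tau\le t\}$ contributes at most $n\,\mathbb P(\tau\le t)\lesssim n\eta^{-2}/\ell_t\lesssim K^2\rho_t$. This proves the per-period bound. Summing over $t$ completes the proof of Theorem 1. ∎

## References

Bach, E., A. E. Black, S. Huiberts, S. Kafer (2025). Beyond smoothed analysis: Analyzing the simplex method by the book. arXiv:2510.21613.

Bray, R. L. (2024). Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*.

Bumpensanti, P., H. Wang (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66.

Camacho, J., M. J. Cánovas, H. Gfrerer, J. Parra (2023). Hoffman constant of the argmin mapping in linear optimization. arXiv:2307.01034.

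Chazelle, B., E. Welzl (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry* 4.

Chen, G., X. Li, Y. Ye (2021). Fairer LP-based online allocation via analytic center. arXiv:2110.14621.

Chen, Y., W. Wang (2025). Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716.

Dunagan, J., D. A. Spielman, S.-H. Teng (2011). Smoothed analysis of condition numbers and complexity implications for linear programming. *Mathematical Programming* 126.

En, C., Y. Faenza, A. Lodi, G. Muñoz (2026). Fair online resource allocation. arXiv:2606.18679.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A* 69.

Holder, A. G., J. F. Sturm, S. Zhang (2001). Marginal and parametric analysis of the central optimal solution. *INFOR* 39.

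Jasin, S., S. Kumar (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* 37.

Jiang, J., W. Ma, J. Zhang (2022). Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. arXiv:2210.07996.

Kerimov, S., I. Ashlagi, I. Gurvich (2024). Dynamic matching: Characterizing and achieving constant regret. *Management Science* 70.

Li, G., Z. Wang, J. Zhang (2024). Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

Li, M., J. Zhang (2026). A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

Lueker, G. S. (1998). Average-case analysis of off-line and on-line knapsack problems. *Journal of Algorithms* 29.

Mangasarian, O. L., T.-H. Shiau (1987). Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM Journal on Control and Optimization* 25.

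Sinclair, S. R., G. Jain, S. Banerjee, C. L. Yu (2023). Sequential fair allocation: Achieving the optimal envy-efficiency trade-off curve. *Operations Research* 71.

Todd, M. J., L. Tunçel, Y. Ye (2001). Characterizations, bounds, and probabilistic analysis of two complexity measures for linear programming problems. *Mathematical Programming* 90.

van der Vaart, A. W., J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Vera, A., S. Banerjee (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67.

Welzl, E. (1992). On spanning trees with low crossing numbers. *Data Structures and Efficient Algorithms*, LNCS 594.

Ye, Y. (1997). *Interior Point Algorithms: Theory and Analysis*. Wiley.

## Appendix: Proofs for Sections 3 and 4

### A1 Proof of Lemma 1

Let $\lambda$ belong to a strictly complementary optimal pair, which exists for every solvable LP. The optimal face consists of the feasible points with $y_j=1$ when $\mu_j>c_j^\top\lambda$, $y_j=0$ when $\mu_j<c_j^\top\lambda$, and $s_i=0$ when $\lambda_i>0$. At the center, the remaining variables are strictly inside their bounds. By concavity, such a point maximizes (2) exactly when there is a multiplier $\theta$ for which these variables satisfy
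$$
\frac{w_j}{q_j}\Big(\frac1{y_j}-\frac1{1-y_j}\Big)=w_jc_j^\top\theta,\qquad\frac1{s_i}=\theta_i .
$$
This is the stated representation. Conversely, a feasible point represented by a price pair is strictly complementary to $\lambda$ and satisfies these equations. ∎

### A2 Proof of Lemma 2

If $d=0$, then $L\le1$ and there is nothing to prove. Let $d\ge1$.

By the law of large numbers, for all large $N$ there are $N$ halfspaces such that each pair $\theta_l,\theta_{l'}$ is separated by more than $N(r_l+r_{l'})$ of them. Replace trivial halfspaces by ones with distant boundaries, then shift and perturb the boundaries slightly. This gives $N$ hyperplanes that avoid all $\theta_l$, separate the same pairs, and are in general position: any $d$ meet in a single point, called a *vertex*, and no $d+1$ meet.

*Claim.* If $\theta$ lies on none of the hyperplanes and $0\le k\le N$, then at least $\binom kd/d!$ vertices $z$ are such that the segment $[\theta,z]$ meets at most $k$ hyperplanes.

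For $d=1$, take the $k$ nearest vertices. For $d\ge2$, take a line through $\theta$ that meets the hyperplanes in distinct points, and let $z_1,\dots,z_k$ be the nearest of these points, in order. The segment $[\theta,z_i]$ meets at most $i$ hyperplanes.

Apply induction inside the hyperplane through $z_i$. It contains at least $\binom{k-i}{d-1}/(d-1)!$ vertices $z$ for which $[z_i,z]$ meets at most $k-i$ other hyperplanes. Any hyperplane meeting $[\theta,z]$ meets $[\theta,z_i]$ or $[z_i,z]$, so these vertices qualify. Each vertex is counted at most $d$ times, and $\sum_{i=1}^k\binom{k-i}{d-1}=\binom kd$. This proves the claim.

Apply the claim to each $\theta_l$ with $k_l=\lfloor Nr_l\rfloor$. No vertex is counted for two indices $l\ne l'$, since it would give a path from $\theta_l$ to $\theta_{l'}$ meeting at most $k_l+k_{l'}$ hyperplanes. Hence $\sum_l\binom{k_l}d\le d!\binom Nd$. Divide by $\binom Nd$ and let $N\to\infty$. ∎

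### A3 Proof of Lemma 3

Let $f^\varepsilon$ be the corresponding function in (3). Choose $\varepsilon$ so small that $f^\varepsilon$ takes values on both sides of $z$ on each of the finitely many convex sets $Q_+(b^l,\delta_l)$. By continuity, there are points $\bar b^l\in Q_+(b^l,\delta_l)$ with $f^\varepsilon(\bar b^l)=z$.

Write $\theta_l,y^l,s^l$ for the values of $\theta^\varepsilon,y^\varepsilon,s^\varepsilon$ at $\bar b^l$. By (3), $f^\varepsilon$ is a strictly increasing function of an affine function of $\theta^\varepsilon$. That affine function is nonconstant because $f^\varepsilon$ is. Thus all $\theta_l$ lie in one hyperplane $\Pi$.

Let $U$ be uniform on $(0,1)$. Independently, choose the form of $H$ as follows:
$$
H=\begin{cases}
\{\theta:\psi(p_j(\mu_j/\varepsilon-c_j^\top\theta))>U\}&\text{with probability }p_j/(2m+1),\ j\in[n],\\
\{\theta:\theta_i<1/(2U)\}&\text{with probability }2/(2m+1),\ i\in[m].
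\end{cases}
$$
Each of these sets is an open halfspace, possibly trivial. Since $0<s_i^l\le\bar b_i^l\le2$, for $l\ne l'$ we have
$$
(2m+1)\,\mathbb P(H\text{ separates }\theta_l,\theta_{l'})
=\sum_jp_j|y_j^l-y_j^{l'}|+\|s^l-s^{l'}\|_1
\ge\|\bar b^l-\bar b^{l'}\|>\delta_l+\delta_{l'} .
$$
The first inequality uses feasibility and $\|c_j\|\le1$. The second uses disjointness of the doubled cubes. Apply Lemma 2 to $H\cap\Pi$, with $d=m-1$ and $r_l=\delta_l/(2m+1)$. ∎

### A4 Proofs of Proposition 1 and Theorem 3

Put $x=20^mA_m|\mathcal F|/\eta$. The inequality of Proposition 1 is trivial for $\delta>1$. For each $b$ at which it fails, choose a violating $\delta\le1$ and form the cube $Q(b,2\delta)$. By the Vitali covering lemma, there is a countable disjoint subfamily $Q(b^l,2\delta_l)$ such that the cubes $Q(b^l,10\delta_l)$ cover all such $b$.

Take finitely many indices $l$. Choose points $b^{l,F}\in Q_+(b^l,\delta_l)$ with
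$$
\sum_F|F(b^{l,F})-F(b^l)|>x\delta_l .
$$
Fix $F=g\circ f$, and let $z_1<\dots<z_R$ be the values of $f$ at the points $b^l$ and $b^{l,F}$. Let $I_r$ be the set of $l$ for which $(z_r+z_{r+1})/2$ lies between $f(b^l)$ and $f(b^{l,F})$. Lemma 3 gives
$$
\sum_l\delta_l^{m-1}|F(b^{l,F})-F(b^l)|
=\sum_{r<R}\big(g(z_{r+1})-g(z_r)\big)\sum_{l\in I_r}\delta_l^{m-1}\le A_m .
$$
Summing over $F$ yields $x\sum_l\delta_l^m\le A_m|\mathcal F|$. This holds for every finite set of indices, so the covering cubes have total volume $\sum_l(20\delta_l)^m\le\eta$. Proposition 1 follows.

For Theorem 3, first discard the capacities with $\min_ib_i<2\delta_0$, which have volume at most $\eta/3$. Next apply Proposition 1, with $\eta/3$, to the $3n+m$ functions
$$
y_j,\qquad\mathbf 1\{y_j>0\},\qquad\mathbf 1\{y_j\ge1\},\qquad\mathbf 1\{\lambda_i>0\}.
$$
This gives (a) and (b).

For $b'\in Q(b,\delta_0)$ we have $\delta_0\|\lambda(b')\|_1\le b'^\top\lambda(b')\le V(b')\le1$. A second application of Proposition 1, with $\eta/3$, to the $m$ functions $\min\{\delta_0\lambda_i,1\}$ now gives (c). ∎

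### A5 Proof of Lemma 4

Each subsample has a size $k$ with $k+1\ge t/2$. We drop the index $t$ from $\hat p$, $q$, $v$ and $h$.

*The bound on $h_j$.* We have
$$
(q_j-p_j)^2\le\frac{2(N_j-kp_j)^2}{(k+1)^2}+\frac{2(1/n-p_j)^2}{(k+1)^2}.
$$
The first term, divided by $p_j$, has mean at most $2/(k+1)$. Divide the second term by $p_j$ if $p_j\ge1/n$, and by $q_j\ge1/(n(k+1))$ otherwise. In both cases the result is at most $2/(k+1)$. Hence $\mathbb Eh_j\le8/t$.

*Estimates for $\psi$.* With $R=\sqrt{4+u^2}$, we have $\psi'(u)=1/(R(R+2))$. It follows that $\psi'\le1/8$, $|u\psi'(u)|\le1$ and $|u^2\psi''(u)|\le1$. Also,
$$
\gamma(u):=u\psi'(u)=\Big(\frac12+\frac u{2R}\Big)-\psi(u)
$$
is a difference of two increasing bijections from $[-\infty,\infty]$ onto $[0,1]$, with $\gamma(\pm\infty)=0$. Writing $M_j=\max\{p_j,q_j\}$, we claim that
$$
|\psi(q_jv_j)-\psi(p_jv_j)|\le2|q_j-p_j|/M_j, \tag{5}
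$$
$$
\big|p_j\big(\psi(q_jv_j)-\psi(p_jv_j)\big)-(q_j-p_j)\gamma(p_jv_j)\big|\le8h_j. \tag{6}
$$
For infinite $v_j$, both left sides vanish. If $q_j/p_j\in[1/2,2]$, apply Taylor's theorem to $x\mapsto\psi(xv_j)$, whose first two derivatives are bounded by $1/x$ and $1/x^2$. Otherwise $|q_j-p_j|\ge M_j/2$, while the left sides are at most $1$ and $2M_j$, respectively. This proves (5) and (6).

Multiplying (5) by the bound $|\psi(q_jv_j)-\psi(p_jv_j)|\le|v_j||q_j-p_j|/8$ proves the last assertion of the lemma.

*Uniform deviations.* For a positive vector $w$ and a probability vector $\pi$, let
$$
D(w,\pi)=\sup\Big\|\sum_j(\pi_j-p_j)\,c_j\,\mathbf 1\{w_jv_j>u\}\Big\|,
$$
where the supremum is over all price pairs and all $u\in\mathbb R$. For sufficiently large $\alpha$,
$$
\{j:w_jv_j>u\}=\{j:\alpha w_j(\mu_j-c_j^\top\lambda)-w_jc_j^\top\theta>u\}.
$$
These sets are cut out by halfspaces from the points $w_j(\mu_j,c_j)\in\mathbb R^{m+1}$. For fixed $w$, they therefore form a class of VC dimension at most $m+2$.

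We use the following standard bound (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Let $f$ be a fixed $[0,1]$-valued function and let $S$ range over a class of VC dimension at most $d$. The largest deviation of the empirical mean of $f\mathbf 1_S$ from its expectation, on $k\ge1$ i.i.d. samples, has fourth moment $O(d^2/k^2)$.

Smoothing changes such a mean by at most $1/(k+1)$, and $D\le1$ always. Hence $\mathbb ED(w,\pi)^4\lesssim t^{-2}$ for $\pi\in\{\hat p,q\}$, uniformly in fixed $w$. Since $q$ and $\hat p$ are independent,
$$
D_t:=D(q,\hat p)+2D(p,q)
$$
satisfies $\mathbb ED_t^4\lesssim t^{-2}$.

Finally, an increasing bijection from $[-\infty,\infty]$ onto $[0,1]$ is an average of indicators $\mathbf 1\{\cdot>u\}$. Applied to $\psi$, this gives $\|b_t'-b_t\|\le D(q,\hat p)$. Applied to the two parts of $\gamma$, together with (6), it gives $\|b_t''-b_t'\|\le2D(p,q)+8\sum_jh_j$. ∎

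### A6 Proof of Lemma 5

For $u<\min\{\tau,T\}$, the update rule gives
$$
b_{u+1}-b_u=-\frac{a_ux_u+s_u-b_u'}{T-u}-\frac{b_u'-b_u}{T-u}.
$$
Sum over $u<t\wedge\tau$. The first numerators are martingale differences with entries bounded by $1$, and $\sum_{u<t}(T-u)^{-2}\le2/\ell_t$. By Azuma's inequality, the first sum has $L^4$ norm $\lesssim\ell_t^{-1/2}$.

By Lemma 4 and Minkowski's inequality, the second sum has $L^4$ norm
$$
\lesssim\sum_{u<t}\frac1{\sqrt u\,(T-u)}\lesssim T^{-1/2}+\sum_{l\ge\ell_t}l^{-3/2}\lesssim\ell_t^{-1/2},
$$
where we split the sum at $u=T/2$. This proves the moment bound.

Suppose $\tau\le t$ and $\ell_t\ge\delta_0^{-2}$. Then some coordinate of $b_\tau$ is below $1/\ell_t\le\delta_0$, so $\|b_{t\wedge\tau}-b\|>\delta_0$. Markov's inequality gives the bound on $\mathbb P(\tau\le t)$, and summing it over $t$ gives $\mathbb E(T+1-\tau)\lesssim\eta^{-2}$.

If $\tau=T+1$, then $B_\tau=\sum_j\hat p_{j,T}c_jy_{j,T}-a_Tx_T$ has norm at most $1$. Otherwise,
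$$
\|B_\tau-(T+1-\tau)b\|=\sum_{t\le T}\|b_{t\wedge\tau}-b\|\,\mathbf 1\{\tau\le t\}.
$$
By the moment bound and the preceding paragraph, the expectation of this sum is
$$
\lesssim\sum_{l\le\delta_0^{-2}}l^{-1/2}+\sum_{l>\delta_0^{-2}}\delta_0^{-3}l^{-2}\lesssim\delta_0^{-1}.\qquad∎
$$

### A7 Proof of Lemma 6

(a) For $\delta<\delta_0$, apply Theorem 3(b) with radii decreasing to $\delta$. For $\delta\ge\delta_0$, use $n\le K\delta_0$. In particular, every $d_j$ is positive.

(b) Consider the linear subspaces
$$
W(\delta)=\{(r,c)\in\mathbb R^{1+m}:\ r=c^\top\lambda(b')\text{ for all }b'\in Q(b,\delta)\},\qquad0\le\delta\le\delta_0 .
$$
They decrease with $\delta$, and $\dim W(0)=m$. A type $j\in J$ is partial throughout $Q(b,\delta)$ exactly when $(\mu_j,c_j)\in W(\delta)$. So the dimension drops whenever $\delta$ passes a value $d_j<\delta_0$ with $j\in J$.

Hence the numbers $d_j$, $j\in J$, take at most $m+1$ distinct values. By (a), each value $d$ is shared by at most $Kd$ types, which together contribute at most $K$ to the sum.

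(c) Let $(\lambda,\theta)$ describe the analytic center $(y',s')$ at $b'$. Type $j$ is partial on the whole segment $\{b'+uc_j:|u|\le d_j/2\}$. So the function $u\mapsto V(b'+uc_j)$ has supergradient $\mu_j$ at every point of this range, and is affine there with slope $\mu_j=c_j^\top\lambda$. By (1), $\lambda$ remains dual optimal at both endpoints.

Let $(y'',s'')$ be the analytic center at either endpoint. By complementary slackness, it agrees with $(y',s')$ on the types with infinite score and on the resources with $\lambda_i>0$. For the other types, $p_kc_k^\top\theta=1/y_k'-1/(1-y_k')$. Taking the inner product of $\theta$ with the difference of the two feasibility equations gives
$$
\pm\frac{d_j}2\,c_j^\top\theta
=\sum_{k:\,|v_k|<\infty}\Big(\frac{y_k''}{y_k'}+\frac{1-y_k''}{1-y_k'}-2\Big)
+\sum_{i:\,\lambda_i=0}\Big(\frac{s_i''}{s_i'}-1\Big).
$$
Each summand is at least $-1$. Using both signs gives $|v_j|=|c_j^\top\theta|\le2(n+m)/d_j$. ∎

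### A8 Proof of Theorem 2

In both constructions, only the first resource is consumed. Write $\beta$ for its capacity.

**(a)** Put $k=n-2$, $\sigma=24\eta\le1/4$ and $\omega=\sigma/(2k)$. For an unknown $\xi\in[1/8,3/8]$, take the following population.

| Type | Reward | Consumption | Probability |
|---|---|---|---|
| $j=1,\dots,k$ | $\sigma/(j+1)$ | $\sigma$ | $1/(2k)$ |
| $n-1$ | $1$ | $1$ | $\xi$ |
| $n$ | $1$ | $0$ | $1/2-\xi$ |

The unique optimal solution $y^\xi$ serves the types greedily, in the order $n,n-1,1,2,\dots,k$.

Fix $b$ with $\beta\in[1/4,3/8]$, and let $I=[\beta-\sigma/2,\beta]\subset[1/8,3/8]$. For $\xi\in I$ we have $\sum_{j\le k}y_j^\xi=(\beta-\xi)/\omega$. If $\xi,\xi'\in I$ are at distance $g\le\omega$, their solutions differ in at most two coordinates. Hence
$$
\|y^\xi-y^{\xi'}\|_2^2\ge g^2/(2\omega^2).
$$

For $t\ge\omega^{-2}$, take $g=\omega/(2\lceil4\omega\sqrt t\rceil)$, so that $1/(10\sqrt t)\le g\le1/(8\sqrt t)$. The relative entropy between the laws of one arrival under $\xi$ and $\xi'$ is at most their chi-squared divergence, which is at most $16g^2$. By Pinsker's inequality, the two laws of $y_t$ are within total variation distance $1/2$.

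Let $R_t(\xi)=\mathbb E_\xi\|y_t-y^\xi\|_2^2$. Integrating over the common part of the two laws, as in Le Cam's two-point method, gives
$$
R_t(\xi)+R_t(\xi')\ge\tfrac14\|y^\xi-y^{\xi'}\|_2^2\ge\frac1{800\,\omega^2t}.
$$
The interval $I$ splits into an even number of intervals of length $g$. Pairing adjacent ones shows that $R_t(\xi)\ge1/(1600\,\omega^2t)$ on at least half of $I$.

Give period $t$ weight $1/t$, and let $S=\sum_{\omega^{-2}\le t\le T}1/t$. Since $\lceil\omega^{-2}\rceil\le n^2/\eta^2$, we have $S\ge\log(\eta^2T/n^2)$. The weighted fraction of these periods in which the lower bound on $R_t(\xi)$ holds has mean at least $1/2$ over $\xi\in I$. It is therefore at least $1/4$ on a third of $I$. For those $\xi$,
$$
\mathrm{UF}_T\ge\frac S{6400\,\omega^2},\qquad\text{where }\frac1\omega\ge\frac n{36\eta}.
$$
The pairs $(b,\xi)$ with this property have measure at least $\frac18\cdot\frac\sigma6=\eta/2$. As $\xi$ ranges over an interval of length $1/4$, Fubini's theorem gives one $\xi$ whose set of capacities has volume at least $2\eta$.

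**(b)** This is a finite-type version of the known logarithmic lower bounds for online knapsack and multisecretary problems (Lueker, 1998; Bray, 2024). We include a short proof.

Take unit consumption, $\mu_j=j/n$ and $p_j=1/n$. For $u\in(0,1)$, every supergradient of $V$ at $u$ lies in $[1-u,\,1-u+1/n]$. Thus a supergradient $\lambda$ at $\beta\in[1/4,3/4]$ is at least $1/4$, and for $u\in[0,1]$,
$$
V(\beta)+\lambda(u-\beta)-V(u)\ge\max\{0,\ (u-\beta)^2/2-1/n\}.
$$
Let $u_t$ be the conditional probability of $x_t=1$ given the past, and let $Z\ge0$ be the final inventory of the first resource. The conditional expected reward in period $t$ is at most $V(u_t)$. Also, the Bernoulli relative entropy satisfies $\mathrm{kl}(u,\beta)\le6(u-\beta)^2$. Therefore
$$
\mathrm{Reg}_T+1\ge\frac12\,\mathbb E\sum_{t>T-n}(u_t-\beta)^2+\frac14\,\mathbb EZ
\ge\frac1{12}\,\mathbb E\Big[\sum_{t>T-n}\mathrm{kl}(u_t,\beta)+Z\Big].
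$$

Condition on the first $T-n$ periods, and let $z$ be the inventory that then remains. By the chain rule and convexity, the expected sum of the $\mathrm{kl}$ terms is at least the relative entropy of the last $n$ decisions with respect to i.i.d. Bernoulli($\beta$) variables. By the Gibbs variational inequality, the conditional expectation of the bracket is at least
$$
-\log\mathbb E\,e^{-|z-\mathrm{Bin}(n,\beta)|}\ge\tfrac12\log n-O(1),
$$
because every point mass of this binomial distribution is $O(n^{-1/2})$. Hence $\mathrm{Reg}_T\ge\frac1{24}\log n-O(1)$. ∎
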